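# MAX-MIN RESOURCE SHARING OVER CONVEX CONES: WHEN IS COORDINATION DIMENSION-FREE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian decomposition solves the max-min resource sharing problem with $M$ nonnegative concave constraints to relative accuracy $\varepsilon$ in $O(M(\varepsilon^{-2}+\ln M))$ calls to an approximate block solver. We replace the orthant by an arbitrary proper cone and ask what takes the place of $M$. We count only solver calls, for methods that output a convex combination of block solutions. A family of cones admits a bound independent of both data and dimension if and only if its members do not contain arbitrarily large approximate orthants. The bound is then polynomial in $1/\varepsilon$. If the cone has a logarithmically homogeneous self-concordant barrier with parameter $\nu$, then $O(\nu(\varepsilon^{-2}+\ln\nu))$ calls suffice, with no starting point given. If it has only a logarithmic potential of degree $\tau$, which need not be smooth or concave, then $(\tau/\varepsilon)^{O(\tau\ln\tau)}$ calls suffice. In the worst case over such cones, this exponent has the optimal order.

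**AMS subject classification.** 68Q25, 90C25, 90C06, 52A20.

**Key words.** Convex cone; Coordination complexity; Covering problem; Lagrangian decomposition; Logarithmic potential; Resource sharing

## 1. Introduction

We study resource sharing when the coupling constraints are stated in the order of a cone. Let $\mathcal K\subset\mathbb R^n$, $n\ge2$, be a proper cone (closed, convex, pointed, with nonempty interior). Let $\mathcal K^*$ be its dual, and write $y\succeq z$ for $y-z\in\mathcal K$. The problem is

$$(\mathcal P)\qquad \lambda^*=\max\{\lambda\mid f(x)\succeq\lambda e,\ x\in B\}.$$

Here $e\in\operatorname{int}\mathcal K$, the set $B$ is convex and compact, and $f:B\to\mathcal K$ is continuous and concave with respect to $\succeq$. We assume $\lambda^*>0$. Put

$$P=\{p\in\mathcal K^*\mid p^Te=1\},\qquad \lambda(y)=\min_{p\in P}p^Ty,\qquad \Lambda(p)=\max_{x\in B}p^Tf(x).$$

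The minimax theorem gives $\lambda^*=\max_B\lambda(f(x))=\min_P\Lambda(p)$. For $\varepsilon\in(0,1)$, the approximate primal and dual problems are

$$(\mathcal P_\varepsilon)\quad\text{find }x\in B\text{ with }\lambda(f(x))\ge(1-\varepsilon)\lambda^*,$$

$$(\mathcal D_\varepsilon)\quad\text{find }p\in P\text{ with }\Lambda(p)\le(1+\varepsilon)\lambda^*.$$

The set $B$ is accessed through an approximate block solver, which accepts any nonzero $p\in\mathcal K^*$:

$$\mathcal{ABS}(p,t):\quad\text{return }\hat x\in B\text{ with }p^Tf(\hat x)\ge(1-t)\Lambda(p).$$

If $B$ is a product of blocks and $f$ is a sum of $\mathcal K$-valued block functions, a call splits into independent block problems.

A *coordinator* knows $\mathcal K$ and $e$. It may evaluate $f$ at convex combinations of the block solutions it has received, and it must output such a combination. Each solver call is a *coordination step*; the coordinator's own work is not counted. Let $N(\mathcal K,\varepsilon)$ be the least number of steps, with $t=\varepsilon/6$, in which some coordinator solves $\mathcal P_\varepsilon$ for all $e,B,f$ and all admissible solvers.

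For $\mathcal K=\mathbb R^M_+$, Grigoriadis, Khachiyan, Porkolab and Villavicencio [6] proved the data-independent bound $O(M(\varepsilon^{-2}+\ln M))$. They also observed that $f(x)=x$ on the simplex requires $M$ steps. The number $M$ plays three parts in their work: it is the dimension, the parameter of the barrier, and the size of the hard example. For other cones these quantities differ. Which of them governs coordination?

We show that the third decides whether a dimension-free bound exists. Say that $\mathcal K$ *contains a $k$-orthant* if there are $y_1,\dots,y_k\in\mathcal K$ and $p_1,\dots,p_k\in\mathcal K^*$ with

$$p_j^Ty_j=1,\qquad \sum_{i\ne j}p_i^Ty_j\le\tfrac14\qquad(j=1,\dots,k).\tag{1.1}$$

The largest such $k$ agrees, up to constant factors, with an invariant $\mu=\mu(\mathcal K)$ that we call the *resource number*. For every proper cone and $\varepsilon\le1/2$ we prove

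$$\mu/48\le N(\mathcal K,\varepsilon)\le(2/\varepsilon)^{2^{O(\mu)}}.\tag{1.2}$$

Thus the example of [6] is the only obstruction to a dimension-free bound. More structure gives better rates. If $\mathcal K$ has a *logarithmic potential of degree $\tau$* (Section 2), then

$$N(\mathcal K,\varepsilon)\le(\tau/\varepsilon)^{O(\tau\ln\tau)}.\tag{1.3}$$

If it has a logarithmically homogeneous self-concordant barrier with parameter $\nu$, or *$\nu$-barrier*, then

$$N(\mathcal K,\varepsilon)=O(\nu(\varepsilon^{-2}+\ln\nu)).\tag{1.4}$$

All implied constants are absolute, and the algorithms also solve $\mathcal D_\varepsilon$.

For positive semidefinite $m\times m$ matrices, $\mu=\nu=m$, so (1.4) is within a factor $O(\ln m)$ of optimal for fixed $\varepsilon\le 1/2$. Cones over $\ell_r$-balls, $1<r<2$, show that the exponent in (1.3) has the right order. For fixed $r$ they also have dimension-free coordination but unbounded barrier parameters. In terms of $\mu$ alone we leave a gap: the worst-case exponent of $1/\varepsilon$ lies between $\Omega(\mu\ln\mu)$ and $2^{O(\mu)}$.

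Work on the orthant includes width-independent exponential potentials [17], weak block solvers [9], and lower bounds for block solvers [10] and for matrix-vector oracles [3]. The method of [6] was extended to semidefinite packing and covering in [5]. General barriers are used in the subgradient method of [12] and the Frank–Wolfe analysis of [18]. The iteration counts in [5, 18] contain a term for the quality of a starting solution. Our main loop for (1.4) is that of [6] with a general barrier, analyzed along the lines of [5, 18]. The new part of (1.4) is a start that depends on neither data nor dimension. Saunderson [15] bounds the size of sparse approximations of conic sums in terms of $\nu$. We know of no earlier dimension-free bound for general cones that does without a barrier.

For a fixed order unit, the quantity behind $\mu$ is the information storability of [11], which is related there to Minkowski asymmetry. The inequality $\mu\le\nu$ is essentially the classical lower bound on barrier parameters [13]. Our recursion for (1.2) and (1.3) is an algorithmic form of the blocking arguments of James [7] and Pisier [14], whose theory also governs online linear optimization [16]. In a normed space, triangular arrays need not produce copies of $\ell_1^k$ [8]. In a cone they can be rescaled into orthants, and this is what yields (1.2). Related ideas appear in Benoist's study of Hilbert geometries [1].

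Section 2 introduces the invariants. Section 3 states the algorithms and proves their correctness, and Section 4 counts their steps. Section 5 contains the lower bounds.

## 2. Resource number and logarithmic potentials

For $z\in\operatorname{int}\mathcal K$ and $y\in\mathcal K$, let $P_z=\{p\in\mathcal K^*\mid p^Tz=1\}$ and

$$|y|_z=\min\{a\mid y\preceq az\}=\max_{p\in P_z}p^Ty .$$

The *resource number* is

$$\mu(\mathcal K)=\sup\Big\{\sum_i|y_i|_z\ \Big|\ z\in\operatorname{int}\mathcal K,\ y_i\in\mathcal K,\ \sum_iy_i\preceq z\Big\},$$

where the sums are finite. Every interior point is a sum of two boundary points, so $\mu\ge2$. Also $\mu(\mathcal K\times\mathcal K)\le2\mu(\mathcal K)$, because $|(y,y')|_{(z,z')}=\max\{|y|_z,|y'|_{z'}\}$.

Suppose $y_i\in\mathcal K$, $p_i\in\mathcal K^*$ and $p_i^Ty_i>0$. Taking $z=\sum_jy_j+\eta e$ and letting $\eta\downarrow0$ gives

$$\sum_i\frac{p_i^Ty_i}{\sum_jp_i^Ty_j}\le\mu.\tag{2.1}$$

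A *logarithmic potential of degree $\tau$* is a function $\phi:\operatorname{int}\mathcal K\to\mathbb R$ such that, for all $z\in\operatorname{int}\mathcal K$, $y\in\mathcal K$ and $a>0$,

$$\phi(az)=\phi(z)+\tau\ln a,\qquad \phi(z+y)\ge\phi(z)+\ln(1+|y|_z).\tag{2.2}$$

For continuously differentiable $\phi$, the second condition follows from

$$\nabla\phi(z)^Ty\ge|y|_z\quad\text{for all such }z,y.\tag{2.3}$$

Indeed, $|y|_{z+sy}=|y|_z/(1+s|y|_z)$, and we may integrate over $s\in[0,1]$.

We use the following facts from [13, Chapter 2]. Every proper cone has a $\nu$-barrier $F$ for some finite $\nu$. Such an $F$ is convex, tends to $+\infty$ at the boundary, and satisfies $F(az)=F(z)-\nu\ln a$ and $-\nabla F(z)^Tz=\nu$. With $\|h\|_z^2=h^T\nabla^2F(z)h$, we have $z+h\in\mathcal K$ whenever $\|h\|_z\le1$, and

$$\|y\|_z\le-\nabla F(z)^Ty\qquad(y\in\mathcal K),\tag{2.4}$$

$$F(z+h)\le F(z)+\nabla F(z)^Th+\|h\|_z^2\qquad(\|h\|_z\le\tfrac12).\tag{2.5}$$

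**PROPOSITION 1.** *(a) If $F$ is a $\nu$-barrier, then $-F$ is a logarithmic potential of degree $\nu$.*

*(b) If $\mathcal K$ has a logarithmic potential of degree $\tau$, then $\mu\le\tau$.*

*(c) If $s\ge\mu$, then for every $z\in\operatorname{int}\mathcal K$ there is a $p(z)\in P_z$ with*

$$|y|_z\le s\,p(z)^Ty\quad\text{for all }y\in\mathcal K.\tag{2.6}$$

*Proof.* (a) For nonzero $y\in\mathcal K$ we have $z-y/\|y\|_z\in\mathcal K$, so $|y|_z\le\|y\|_z$. Now (2.4) gives (2.3).

(b) Let $\sum_iy_i\preceq z$. Add the vectors $\eta y_i$ to $z$ one at a time. All partial sums are $\preceq(1+\eta)z$, so

$$\tau\ln(1+\eta)\ge\sum_i\ln\Big(1+\frac{\eta|y_i|_z}{1+\eta}\Big).$$

Divide by $\eta$ and let $\eta\downarrow0$.

(c) Let $Y=\{y\in\mathcal K\mid|y|_z=1\}$. Let $y=\sum_ic_iy_i$ be a convex combination of points of $Y$, and put $a=|y|_z>0$. Then $\sum_i(c_i/a)y_i\preceq z$, whence $1/a\le\mu$. The minimax theorem on $P_z\times\operatorname{conv}Y$ gives a $p\in P_z$ with $p^Ty\ge1/\mu$ on $Y$. $\square$

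In particular, $\mu$ is finite. Given a barrier, we may take $s=\nu$ and $p(z)=-\nabla F(z)/\nu$. The standard barriers and (2.1) show that $\mu=M$ for $\mathbb R^M_+$, that $\mu=m$ for semidefinite matrices of order $m$, and that $\mu=2$ for Lorentz cones.

**PROPOSITION 2.** *The largest $k$ for which $\mathcal K$ contains a $k$-orthant satisfies $\mu/16\le k\le5\mu/4$.*

*Proof.* Under (1.1), the entries $p_i^Ty_j$ sum to at most $5k/4$. Hence (2.1) and the Cauchy–Schwarz inequality give $\mu\ge4k/5$.

Conversely, let $\sum_ly_l\preceq z$ with $w_l=|y_l|_z>0$, and put $S=\sum_lw_l$. Choose $p_l\in P_z$ with $p_l^Ty_l=w_l$. Draw $m=\lceil S/8\rceil$ independent pairs $(p'_i,y'_i)$, each equal to $(p_l,y_l/w_l)$ with probability $w_l/S$.

The diagonal entries $p_i'^Ty'_i$ equal 1. Since $\mathbb Ey'_j\preceq z/S$, every other entry has expectation at most $1/S$. By Markov's inequality, each column has off-diagonal sum at most $1/4$ with probability at least $1/2$. Some outcome therefore has at least $S/16$ such columns, and the corresponding pairs satisfy (1.1). Let $S$ tend to $\mu$. $\square$

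The next lemma shows that a bounded resource number also excludes large triangular matrices.

**LEMMA 1.** *Let $a_{ij}=p_i^Ty_j$, where $p_i\in\mathcal K^*$, $y_j\in\mathcal K$ and $1\le i,j\le k$. Suppose that $a_{ii}>0$, that $a_{ij}\le4a_{ii}$ for $j>i$, and that $a_{ij}\le9^{-k}a_{ii}$ for $j<i$. Then $k<2\mu$.*

*Proof.* Replace $y_j$ by $9^{-j}y_j$. The sum of any row, divided by its diagonal entry, is now at most

$$1+4\sum_{l\ge1}9^{-l}+9^{-k}\sum_{l=1}^{k-1}9^l<2.$$

Apply (2.1). $\square$

## 3. The approximation algorithms

Both algorithms begin with an *$R$-start*, meaning a point $x^0\in B$ such that

$$f(x)\preceq R\,f(x^0)\quad\text{for all }x\in B.$$

Since $\lambda^*>0$, this forces $f(x^0)\in\operatorname{int}\mathcal K$. On the orthant, [6] obtains such a point by pricing each coordinate separately. For a general cone we choose the prices adaptively, in the spirit of [2].

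**Procedure $\mathcal I(s,\bar\rho)$**, where $s\ge\mu$. Set $z_0=0$. For $i=1,2,\dots$:

1. If $z_{i-1}\in\operatorname{int}\mathcal K$, take $p_i=p(z_{i-1})$ from (2.6). Otherwise take a nonzero $p_i\in\mathcal K^*$ with $p_i^Tz_{i-1}=0$.
2. Set $x_i=\mathcal{ABS}(p_i,1/2)$, $y_i=f(x_i)$ and $z_i=z_{i-1}+y_i$.
3. Set $\rho_i=p_i^Ty_i/p_i^Tz_{i-1}\in(0,\infty]$. If $\rho_i<\bar\rho$, return the average $x^0$ of $x_1,\dots,x_{i-1}$.

The numerator of $\rho_i$ is positive because $\Lambda(p_i)\ge\lambda^*p_i^Te$. Whenever $\rho_i<\infty$, inequality (2.6) gives

$$f(x)\preceq2s\rho_i\,z_{i-1}\quad\text{for all }x\in B.\tag{3.1}$$

By concavity, a halt at step $i$ yields an $R$-start with $R=2s\bar\rho\,i$.

The first algorithm uses a $\nu$-barrier $F$. For $f\in\operatorname{int}\mathcal K$, define

$$\Psi_t(f)=\max_{0<\theta<\lambda(f)}\Big\{\ln\theta-\frac t\nu F(f-\theta e)\Big\}.$$

Let $\theta$ be the maximizer, $w=f-\theta e$, and $p=-(t\theta/\nu)\nabla F(w)$. The first-order condition and the barrier properties give

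$$p\in P,\qquad p^Tw=t\theta,\qquad p^Tf=(1+t)\theta.\tag{3.2}$$

**Algorithm $\mathcal A$.** Start at $x=x^0$. For $j=\lfloor\log_2(1/\varepsilon)\rfloor,\dots,1,0$, run the following phase with $t=2^j\varepsilon/6$. Return the last $x$ and $p$.

1. Compute $\theta,p$ for $f=f(x)$. Set $\hat x=\mathcal{ABS}(p,t)$ and $\hat f=f(\hat x)$.
2. Set $\gamma=p^T(\hat f-f)/p^T(\hat f+f)$. If $\gamma\le t$, end the phase.
3. Replace $x$ by $x+\alpha(\hat x-x)$, where $\alpha=t\theta\gamma/(2\nu\,p^T(\hat f+f))$. Go to step 1.

By (3.2), $0<\alpha<1$, so $f(x)$ stays interior. At the end of a phase,

$$\Lambda(p)\le\Big(\frac{1+t}{1-t}\Big)^2\theta\le(1+6t)\,\theta,\tag{3.3}$$

since $t\le1/6$. As $\theta<\lambda(f)\le\lambda^*\le\Lambda(p)$, the final pair solves $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$.

The second algorithm uses no barrier. Put $t=\varepsilon/6$, $z=f(x^0)$ and $\lambda_0=\lambda(z)$. Norm the price space by

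$$\|\xi\|=\max\{\xi^Tu\mid-z\preceq u\preceq z\},$$

and let $D(c,r)$ be the closed ball with center $c$ and radius $r$. By the bipolar theorem, $D(0,1)=\operatorname{conv}(P_z\cup-P_z)$. Moreover, $\|p\|=p^Tz$ on $\mathcal K^*$, and $|\xi^Tf(x)|\le R\|\xi\|$ for $x\in B$.

The algorithm maintains a set $X$, initially $\{x^0\}$, and a bound $U\ge\lambda^*$, initially $\infty$. To *query* $p\in P$, compute $\hat x=\mathcal{ABS}(p,t)$, add $\hat x$ to $X$, and replace $U$ by $\min\{U,\,p^Tf(\hat x)/(1-t)\}$. The surviving prices form the compact convex set

$$V=\{p\in P\mid p^Tf(x)\le(1-2t)U\ \text{ for all }x\in X\},$$

which can only shrink. Fix $\delta\in(0,1/6]$ and put $r_0=t\lambda_0/(3R)$.

**Procedure Clear$(c,r)$.** While $V\cap D(c,r)\ne\emptyset$:

1. Choose any $p\in V\cap D(c,r)$.
2. If $r\le r_0$, query $p$. Otherwise call Clear$(c+2\delta(p-c),\,(1-\delta)r)$.

**Algorithm $\mathcal C(\delta)$.** Query a $p\in P$ with $p^Tz=\lambda_0$, and call Clear$(0,R\lambda_0)$. Choose convex weights $\beta_x$, $x\in X$, that maximize $\lambda(\sum\beta_xf(x))$. Return $\sum\beta_xx$ and the price that determined $U$.

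After the first query, $U\le R\lambda_0/(1-t)$, so $V\subset D(0,R\lambda_0)$. Hence $V=\emptyset$ when the algorithm halts. By the minimax theorem and concavity, the returned point satisfies $\lambda(f(x))\ge(1-2t)U$. The returned price satisfies $\Lambda(p)\le U$. Thus both $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$ are solved.

## 4. Analysis of the approximation algorithms

Lemma 2 bounds the cost of the start, and Theorem 1 then proves (1.4). Lemma 3 bounds the branching of Clear, which gives the remaining upper bounds in Theorem 2.

**LEMMA 2.** *(a) For every proper cone, Procedure $\mathcal I$ finds a $2^{O(\mu)}$-start in at most $\lceil2\mu\rceil$ steps.*

*(b) If $\mathcal K$ has a logarithmic potential of degree $\tau$, it finds an $O(\tau^4)$-start in $O(\tau\ln\tau)$ steps.*

*Proof.* Consider the procedure without its stopping rule, and let $k=\lceil2s\rceil$. For all $i,j$ we have $p_i^Ty_j\le\Lambda(p_i)\le2p_i^Ty_i$. For $j<i$ we have $p_i^Ty_j\le p_i^Tz_{i-1}=p_i^Ty_i/\rho_i$. By Lemma 1, some $i\le k$ must have $\rho_i<9^k$. Taking $s=\mu$ and $\bar\rho=9^k$ proves (a).

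For (b), take $s=\tau$, $\bar\rho=6\tau$ and $m=\lceil7\tau\rceil$. Suppose $6\tau\le\rho_i<\infty$. We claim that $\rho_j<\sqrt{\rho_i}$ for some $j$ with $i\le j<i+m$. Otherwise, since $|y_j|_{z_{j-1}}\ge\rho_j$, property (2.2) gives

$$\phi(z_{i+m-1})-\phi(z_{i-1})\ge\tfrac m2\ln\rho_i>3\tau\ln\rho_i.$$

But (3.1) gives

$$z_{i+m-1}\preceq(1+2\tau m\rho_i)z_{i-1}\preceq\rho_i^3z_{i-1},$$

so the same difference is at most $3\tau\ln\rho_i$. This proves the claim.

Within $k$ steps we reach an index with $\ln\rho_i=O(\tau)$. After $O(\ln\tau)$ applications of the claim, we reach one with $\rho_i<6\tau$. The procedure therefore halts at some $i=O(\tau\ln\tau)$, with $R=12\tau^2i$. $\square$

**THEOREM 1.** *If $\mathcal K$ has a $\nu$-barrier, Procedure $\mathcal I$ followed by Algorithm $\mathcal A$ solves $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$ in $O(\nu(\varepsilon^{-2}+\ln\nu))$ coordination steps.*

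*Proof.* The start costs $O(\nu\ln\nu)$ steps and has $R=O(\nu^4)$.

Consider a move from $x$ to $x'$, and put $h=\alpha(\hat f-f)$. Applying (2.4) to $f$ and $\hat f$ gives

$$\|h\|_w\le\frac{\alpha\nu}{t\theta}\,p^T(\hat f+f)=\frac\gamma2\le\frac12 .$$

We have $f(x')-\theta e\succeq w+h$, and $F$ is nonincreasing in the cone order. Hence, by (2.5),

$$\Psi_t(f(x'))-\Psi_t(f)\ge\frac{p^Th}{\theta}-\frac{t\gamma^2}{4\nu}=\frac{t\gamma^2}{4\nu}>\frac{t^3}{4\nu}.\tag{4.1}$$

We next bound the total gain. Let $\theta,w,p$ belong to $f$ and $t$, and let $0<u\le t$. Let $f'\in f(B)$ be any interior point of $\mathcal K$, let $\theta'$ attain $\Psi_u(f')$, and put $w'=f'-\theta'e$. By convexity, $w$ minimizes $F$ on the hyperplane $\{v\mid p^Tv=t\theta\}$. By homogeneity, $F(w)-F(w')\le\nu\ln(p^Tw'/(t\theta))$. Using $u\le t$ and then the concavity of the logarithm, we obtain

$$\Psi_u(f')-\Psi_u(f)\le\ln\frac{\theta'}\theta+u\ln\frac{p^Tf'-\theta'}{u\theta}\le(1+u)\ln\frac{\Lambda(p)}{\theta}.\tag{4.2}$$

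In the first phase $t>1/12$, and at $x^0$ we have $\Lambda(p)\le R(1+t)\theta$. By (4.1) and (4.2) with $u=t$, this phase takes $O(\nu\ln\nu)$ steps.

A later phase has parameter $u=t/2$ and begins at a point where (3.3) holds. By (4.2), its total gain is $O(u)$, so it takes $O(\nu/u^2)$ steps. These bounds sum to $O(\nu/\varepsilon^2)$. $\square$

**LEMMA 3.** *Choose $k$ and $\delta$ in either of the following ways.*

*(a) For any proper cone, $k=\lceil4\mu\rceil$ and $\delta=9^{-k}/6$.*

*(b) For a cone with a logarithmic potential of degree $\tau$, $k=m^2$ and $\delta=1/m$, where $m=\lceil36\tau\rceil$.*

*Then Clear$(c,r)$ terminates. Its loop runs at most once if $r\le r_0$, and at most $k$ times otherwise.*

*Proof.* After a query at $p$ we have $p^Tf(\hat x)\ge(1-t)U$. Every $p'$ still in $V$ therefore satisfies

$$R\|p-p'\|\ge(p-p')^Tf(\hat x)\ge tU\ge t\lambda_0,$$

that is, $\|p-p'\|\ge3r_0$. This settles the case $r\le r_0$.

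Let $r>r_0$. By induction on the depth, the recursive calls terminate. Suppose that the loop chooses $k+1$ points $c+r\xi_1,\dots,c+r\xi_{k+1}$, where $\|\xi_i\|\le1$. After the $j$th recursive call, the convex set $V$ contains all later points and misses $D(c+2\delta r\xi_j,(1-\delta)r)$. Separation gives a vector $u_j$ with $-z\preceq u_j\preceq z$ and

$$(\xi_i-2\delta\xi_j)^Tu_j\ge1-\delta\qquad(j<i\le k+1).$$

Every $\xi_i^Tu_j$ lies in $[-1,1]$. Hence $\xi_i^Tu_j\ge1-3\delta$ for $i>j$, and $\xi_j^Tu_j\le1/2$. The $k\times k$ matrix $a_{ij}=1-\xi_i^Tu_j$ thus satisfies

$$a_{ii}\ge\tfrac12,\qquad a_{ij}\le2\ \text{ for all }i,j,\qquad a_{ij}\le3\delta\ \text{ for }j<i.\tag{4.3}$$

Write $\xi_i=p_i^+-p_i^-$, where $p_i^\pm\in\mathcal K^*$ and $(p_i^++p_i^-)^Tz=1$. In $\mathcal K\times\mathcal K$ and its dual, put

$$Z=(z,z),\qquad Y_j=(z-u_j,\,z+u_j),\qquad \pi_i=(p_i^+,p_i^-).$$

Then $\pi_i^TY_j=a_{ij}$, $\pi_i^TZ=1$ and $0\preceq Y_j\preceq2Z$.

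In case (a), Lemma 1 and (4.3) give $k<2\mu(\mathcal K\times\mathcal K)\le4\mu$, a contradiction.

In case (b), $\phi(z')+\phi(z'')$ is a logarithmic potential of degree $2\tau$ on $\mathcal K\times\mathcal K$. Let $Z_i=Z+Y_1+\dots+Y_i$. Testing with $\pi_i$ gives

$$|Y_i|_{Z_{i-1}}\ge\frac1{2(1+3\delta(i-1))}.$$

We have $Z_k\preceq(1+2k)Z$, and $\ln(1+b)\ge2b/3$ on $[0,1/2]$. Therefore

$$2\tau\ln(1+2k)\ge\sum_{i=0}^{k-1}\frac1{3(1+3\delta i)}\ge\frac{\ln(1+3\delta k)}{9\delta}\ge4\tau\ln(1+3m).$$

This is impossible, since $1+2m^2<(1+3m)^2$. $\square$

**THEOREM 2.** *For every proper cone, Procedure $\mathcal I$ followed by Algorithm $\mathcal C$ solves $\mathcal P_\varepsilon$ and $\mathcal D_\varepsilon$ in $(2/\varepsilon)^{2^{O(\mu)}}$ coordination steps. If the cone has a logarithmic potential of degree $\tau$, then $(\tau/\varepsilon)^{O(\tau\ln\tau)}$ steps suffice.*

*Proof.* The radius falls from $R\lambda_0$ to at most $r_0$ within $\lceil\delta^{-1}\ln(18R^2/\varepsilon)\rceil$ levels. By Lemma 3, Algorithm $\mathcal C$ makes at most

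$$1+k\,(18R^2/\varepsilon)^{(\ln k)/\delta}$$

queries. Use parts (a) of Lemmas 2 and 3 for the first claim, and parts (b) for the second. $\square$

## 5. Lower bounds

In both examples below, $f$ is linear on a simplex and the solver returns an exactly optimal vertex. We bound the support of every solution of $\mathcal P_\varepsilon$. The bounds therefore hold for randomized coordinators as well.

**THEOREM 3.** *For every proper cone and every $\varepsilon\le1/2$, $N(\mathcal K,\varepsilon)\ge\mu/48$.*

*Proof.* By Proposition 2, there is a $k$-orthant with $k\ge\mu/16$. Choose $w\in\operatorname{int}\mathcal K$ with $\sum_ip_i^Tw=1/12$. On the standard simplex in $\mathbb R^k$, let $f(x)=\sum_jx_j(y_j+w)$. Let $e$ be the value of $f$ at the barycenter, so that $\lambda^*\ge1$.

Suppose $x$ has support $J$ with $|J|<k/3$, and put $p=\sum_{i\notin J}p_i$. Then $p^Tf(x)\le1/4+1/12=1/3$, whereas $p^Te>2/3$. Hence $\lambda(f(x))<1/2$, and $x$ does not solve $\mathcal P_\varepsilon$. $\square$

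Proposition 2 and Theorems 2 and 3 give the characterization announced in Section 1.

**COROLLARY 1.** *For a family of proper cones of arbitrary dimensions, the following are equivalent.*

1. *$N(\mathcal K,1/2)$ is bounded over the family.*
2. *The orders of the orthants contained in its members are bounded.*
3. *There is a constant $c$ such that $N(\mathcal K,\varepsilon)\le(2/\varepsilon)^c$ for all members and all $\varepsilon\in(0,1)$.*

It remains to show that the exponent must grow. For $q\ge2$ and $r=q/(q-1)$, let

$$\mathcal L_{q,d}=\{(a,u)\in\mathbb R\times\mathbb R^d\mid\|u\|_r\le a\}.$$

The lower bound in the next theorem is the standard one for sparse convex approximation in $\ell_r$ (cf. [4]). The work lies in constructing a potential of small degree.

**THEOREM 4.** *For all $q\ge2$ and $d\ge1$, the cone $\mathcal L_{q,d}$ has a logarithmic potential of degree at most $7q/\ln q$, and*

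$$N(\mathcal L_{q,d},\varepsilon)\ge(\varepsilon+d^{-1/q})^{-q}.$$

*Proof.* Let $B$ be the standard simplex in $\mathbb R^d$, with $f(x)=(1,x)$ and $e=(1,0)$. Then $\lambda(f(x))=1-\|x\|_r$ and $\lambda^*=1-d^{-1/q}$. A point with $k$ nonzero coordinates has $\|x\|_r\ge k^{-1/q}$. It can solve $\mathcal P_\varepsilon$ only if $k^{-1/q}\le\varepsilon+d^{-1/q}$, which proves the lower bound.

For the potential, let $\psi(u)=\|u\|_r^r/r$ and $J=\nabla\psi$, and put

$$\Delta(w,u)=\psi(w)-\psi(u)-J(u)^T(w-u)\ge0.$$

Let $b=2\sqrt q$ and $c=1+4q/\ln q$. We first show that

$$b\,\Delta(u-h/b,u)\le c\,\Delta(u+h,u).\tag{5.1}$$

Both sides are sums over coordinates, so we may take $u$ and $h$ to be scalars. The case $u=0$ is immediate. Otherwise, homogeneity and symmetry allow us to take $u=1$. Put $g(h)=\Delta(1+h,1)$ and $\beta=r-1=1/(q-1)$, so that

$$g'(h)=\operatorname{sgn}(1+h)|1+h|^\beta-1.$$

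Integrating from $0$, it suffices to prove $|g'(-h/b)|\le c|g'(h)|$. There are three cases.

- If $h<0$, then $0\le g'(|h|/b)\le g'(|h|)\le|g'(h)|$, because $g''(s)\le g''(-s)$ for almost all $s>0$.
- If $0\le h\le b/2$, then $|g'(-h/b)|\le-\beta\ln(1-h/b)\le\beta\ln(1+h)\le g'(h)$.
- If $h>b/2$, then $|g'(-h/b)|\le2+g'(h)$, while $g'(h)\ge\beta\ln(1+\sqrt q)\ge(\ln q)/(2q)$.

This proves (5.1). Now consider the identity

$$\Delta(u+h,v)=\Delta(u+h,u)+\Delta(u,v)+(J(u)-J(v))^Th.$$

Replacing $h$ by $-h/b$ and using the nonnegativity of the left side shows that

$$(J(u)-J(v))^Th\le b\,\Delta(u-h/b,u)+b\,\Delta(u,v).$$

With $A=1+c$ and $A'=1+b$, the identity and (5.1) therefore give

$$\Delta(w,v)\le A\,\Delta(w,u)+A'\Delta(u,v)\quad\text{for all }u,v,w.\tag{5.2}$$

Define

$$\phi(a,u)=(A+A')\ln a+A\ln\big(1/r-\psi(u/a)\big).$$

Its degree is $A+A'=3+2\sqrt q+4q/\ln q\le7q/\ln q$. By homogeneity and the subadditivity of $|\cdot|_z$, it suffices to check (2.3) for $z=(1,u)$ and $y=(1,w)$, where $\|u\|_r<1=\|w\|_r$.

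Put $\kappa=1/r-\psi(u)>0$. The dual cone is generated by the vectors $p=(1,-J(v))$ with $\|v\|_r=1$. For these, $p^Ty=\Delta(w,v)$ and $p^Tz=\Delta(u,v)+\kappa$. By (5.2),

$$|y|_z\le A'+\frac{A\,\Delta(w,u)}\kappa=A+A'-\frac{A\,J(u)^T(w-u)}\kappa=\nabla\phi(z)^Ty.\qquad\square$$

Letting $d\to\infty$ gives $\sup_dN(\mathcal L_{q,d},\varepsilon)\ge\varepsilon^{-q}$. For large $\tau$, choose $q$ with $7q/\ln q=\tau$. Then $q=\Theta(\tau\ln\tau)$, so the exponent in (1.3) cannot be improved beyond a constant factor.

The same cones have $\mu\le\tau$. Hence no upper bound polynomial in $\mu$ holds, even for $\varepsilon=1/2$. Finally, fix $q>2$. By Theorem 2 the cones $\mathcal L_{q,d}$ have dimension-free coordination. Their barrier parameters are nevertheless unbounded in $d$, since otherwise Theorem 1 would give a uniform bound $O(\varepsilon^{-2})$.
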